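# A Proper Loss for Jointly Learning a Manifold and Its Density

Claude

*Autonomous unpublished manuscript*

## Abstract

Injective flows try to learn a manifold and a density on it in one optimization, by combining a likelihood with a reconstruction term. This objective is known to misbehave, and corrections have been proposed. We show that no continuous correction makes the true distribution optimal for all data. In high codimension, the same is true of every density criterion that is intrinsic to the manifold. We then construct a loss that works. It is a polynomial in the outputs and derivatives of unconstrained networks, needs no added noise, and has an unbiased estimator that costs a constant number of differentiation passes. Its excess risk is an explicit sum of nonnegative errors, including the squared errors in the score, mean curvature and tangent spaces of the unknown manifold. Whenever this manifold is diffeomorphic to the latent space, the minimizers over all smooth networks are exactly the injective flows that generate the data, with the encoder projecting orthogonally to first order. We also prove total variation and density bounds for approximate minimizers.

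## 1 Introduction

If data lie on a low-dimensional manifold, a generative model must learn both where the manifold is and how mass is spread over it. Injective flows represent both with one decoder. It is natural to want one training loss as well. The least we should ask of it is that it be *proper*: with unlimited data and capacity, the true distribution should be optimal.

Likelihood does not have this property. Brehmer & Cranmer (2020) showed that it can prefer a manifold that cuts across the data. Sorrenson et al. (2024) found a second failure that survives a reconstruction penalty: the model bends its manifold to concentrate the projected data. Their free-form injective flow (FIF) counters this by evaluating the volume change off the manifold. They left open a thorough understanding of this remedy, and with it the question of whether joint training can be made correct.

We answer this question for data on a smooth manifold. Joint training can be made correct, but not with the likelihood. Our contributions are:

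- We give a strictly proper loss for injective flows, with no invertibility, Lipschitz or curvature constraint on the networks (Theorem 4.1). Its core is a convex, noise-free form of score matching on an *unknown* manifold of any topology.
- We prove that no continuous extension of the on-manifold likelihood is proper (Theorem 4.3). The FIF correction removes the first-order bias exactly, but the truth is never a local minimum of the corrected objective (Corollary 4.4). In high codimension, all intrinsic criteria fail (Theorem 4.5).
- We show that a small excess risk yields accurate samples and densities (Theorem 5.1). The convex part of the loss attains the classical estimation rate for a known manifold (Theorem 5.2).

## 2 Related work

**Injective flows.** Rectangular flows (Caterini et al., 2021), FIF and normalizing autoencoders (Rafae & Landwehr, 2026) combine a likelihood with reconstruction. Draxler et al. (2024) prove that the free-form objective is correct when there is no bottleneck and the encoder is assumed invertible. Two-step training avoids the joint problem by fixing the manifold first (Brehmer & Cranmer, 2020; Loaiza-Ganem et al., 2022). Our instability is reminiscent of the saddle property of principal curves (Duchamp & Stuetzle, 1996), although it occurs without noise.

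**Proper losses.** Score matching (Hyvärinen, 2005) and other local scoring rules (Parry et al., 2012) need a known sample space, which may be a manifold (Mardia et al., 2016). Kernel scores (Gneiting & Raftery, 2007) and Wasserstein autoencoders (Tolstikhin et al., 2018) can identify singular distributions. They do so by comparing samples in weak metrics, which control neither densities nor tangent spaces. To our knowledge, no strictly proper loss for an unknown manifold and its density was known that evaluates the networks only at a data point and its code.

**Geometry from data.** Small-noise limits of smoothed densities reveal tangent spaces, curvature and the intrinsic score (Kharitenko et al., 2025; Bamberger et al., 2026; Chen et al., 2026; Rawal, 2026). Jacobian penalties are related to the score asymptotically (Alain & Bengio, 2014) and promote low rank (Scarvelis & Solomon, 2024). Our identity is exact and involves no limit. Aamari & Levrard (2019) estimate tangent spaces and curvature by local polynomials.

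**Tools.** We build on the first variation formula (Allard, 1972), which Buet et al. (2017) apply to point clouds equipped with tangent planes. Partial sums of eigenvalues stand in for tangential traces in the mean curvature flow of Ambrosio & Soner (1996). Their semidefinite representation is given by Overton & Womersley (1993).

## 3 Background

**Notation.** Let $1\le d<D$. An encoder is a map $f:\mathbb R^D\to\mathbb R^d$ and a decoder is a map $g:\mathbb R^d\to\mathbb R^D$. All networks are smooth. Primes denote Jacobians, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\operatorname{sym}A=(A+A^\top)/2$. We write $A^\dagger$ for the pseudoinverse and $\operatorname{vol}A$ for the product of the $d$ largest singular values. The standard normal law on $\mathbb R^d$ and its density are both $\gamma$. Pushforwards are written $g_\#\gamma$, and $\|\lambda\|_{\rm TV}$ is the total mass of $|\lambda|$.

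**Distributions on manifolds.** Let $M\subset\mathbb R^D$ be a smooth, connected, embedded $d$-manifold without boundary that is closed as a subset. Let $\mu$ have a smooth positive density $\rho$ on $M$. Write $P(x)$ for the orthogonal projection onto $T_xM$, and $P^\perp=I-P$. The mean curvature vector $H$ is the trace of the second fundamental form $\mathrm{II}$. Define
$$
w=\nabla_M\log\rho+H,\qquad \mathcal I(\mu)=E_\mu\|w\|^2=E_\mu\|\nabla_M\log\rho\|^2+E_\mu\|H\|^2 .
$$
The tangential part of $w$ is the score and the normal part is the curvature. Thus $\mathcal I$ is the Fisher information plus a Willmore energy. For a vector field $\xi$, put
$$
\operatorname{div}_\mu\xi=\operatorname{tr}(P\xi')+w\cdot\xi .
$$
This depends only on $\xi|_M$. The divergence theorem on $M$ gives
$$
E_\mu[\operatorname{div}_\mu\xi]=0 \tag{1}
$$
for compactly supported $C^1$ fields, tangent or not. By cutting off, (1) also holds whenever $\xi$ and $\operatorname{div}_\mu\xi$ are integrable.

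Let $\mathcal P$ be the class of all such $\mu$ for which $\|w\|^2$ and $\operatorname{div}_\mu w$ are integrable. This is automatic if $M$ is compact.

**Proper losses.** A loss $S(x;\nu)$ scores a model $\nu$ at a point $x$. Its *risk* under data $\mu$ is $E_\mu S(\cdot\,;\nu)$. It is *proper* if $\nu=\mu$ always minimizes the risk, and *strictly proper* if it is the only minimizer.

**Existing objectives.** Let $\nu=g_\#\gamma$ have manifold $M_\nu$ and density $\rho_\nu$. Near $M_\nu$, write $x=y+n$, where $y$ is the nearest point of $M_\nu$. With the encoder $f(x)=g^{-1}(y)$, the objectives of rectangular flows and of FIF (Sorrenson et al., 2024, Appendix B.2) become
$$
S_{\rm RF}=-\log\rho_\nu(y)+\beta\|n\|^2,\qquad S_{\rm FIF}=S_{\rm RF}+\log\det(I-n\cdot\mathrm{II}_y). \tag{2}
$$

## 4 Free-form manifold score matching

Besides $f$ and $g$, we train three auxiliary fields on $\mathbb R^D$: a vector field $s$, a scalar field $\kappa$ and a positive semidefinite matrix field $G$. At a data point $x$, set
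$$
z=f(x),\qquad J=g'(z),\qquad \tau_a=\operatorname{tr}\big(f'(x)\,\partial_a g'(z)\big),\qquad B=\operatorname{sym}s'+\kappa I-G .
$$
The vector $\tau\in\mathbb R^d$ is the latent gradient of the decoder form of the FIF log-determinant surrogate. The loss is $\mathcal L=\mathcal L_{\rm geo}+\mathcal L_{\rm flow}$, where
$$
\mathcal L_{\rm geo}=\|s\|^2+\|B\|^2+2\operatorname{tr}G+d(1-2\kappa), \tag{3}
$$
$$
\mathcal L_{\rm flow}=\|g(z)-x\|^2+\|Jf'-B\|^2+\|f'J-I\|^2+\|z+\tau+J^\top s\|^2 . \tag{4}
$$
The first part is a convex quadratic in $(s,\kappa,G)$ that learns the geometry and the score. The second part ties the flow to them. Only the dimension of $M$ is assumed known. Appendix E gives an unbiased estimator that forms no matrix.

### 4.1 Score matching without the manifold

If $P$ were known, we could minimize $\|s\|^2+2\operatorname{tr}(Ps')$. By (1), its risk is $E_\mu\|s-w\|^2-\mathcal I(\mu)$.

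Without knowing $P$, we can still bound $\operatorname{tr}(Ps')$ by the sum of the $d$ largest eigenvalues of $\operatorname{sym}s'$. The key observation is that this bound can be made tight at no cost. The normal derivatives of $s$ do not enter the loss for known $P$, so they can be chosen to make the tangent space the leading eigenspace.

The eigenvalue sum equals the minimum of $\operatorname{tr}G-\kappa d$ over $G\succeq0$ and $\kappa$ with $B\preceq0$. Replacing the last constraint by a quadratic penalty leads to (3). Since $\operatorname{tr}(PB)=\operatorname{tr}(Ps')+\kappa d-\operatorname{tr}(PG)$, expanding squares gives, at every point of $M$,
$$
\mathcal L=\Delta^2+2\operatorname{div}_\mu s-\|w\|^2, \tag{5}
$$
where $\Delta\ge0$ is defined by
$$
\Delta^2=\|s-w\|^2+\|B-P\|^2+2\operatorname{tr}(P^\perp G)+\mathcal L_{\rm flow}.
$$
Every term of $\Delta^2$ is nonnegative. Appendix A shows that all of them can vanish together, which gives our main result.

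**Theorem 4.1.** *Let $\mu\in\mathcal P$, and let $f,g,s,\kappa$ and $G\succeq0$ range over all smooth maps.*

1. *Whenever the risk exists in $[-\infty,\infty]$,*
$$
E_\mu\mathcal L=-\mathcal I(\mu)+E_\mu\Delta^2 .
$$
*The same holds with $\mathcal L_{\rm flow}$ omitted from both sides.*
2. *For any topology of $M$, the risk $E_\mu\mathcal L_{\rm geo}$ attains the minimum $-\mathcal I(\mu)$. Every minimizer satisfies $s=\nabla_M\log\rho+H$ and $B=P$ on $M$.*
3. *If $M$ is diffeomorphic to $\mathbb R^d$, then $E_\mu\mathcal L$ attains the minimum $-\mathcal I(\mu)$. A pair $(f,g)$ belongs to a minimizer if and only if $g$ is a diffeomorphism onto $M$ with $g_\#\gamma=\mu$, and $f=g^{-1}$ and $f'=J^\dagger$ on $M$.*

Injectivity of the decoder and the pseudoinverse relation, which FIF assumes, are conclusions here. There is also no threshold for a reconstruction weight: the proof works with any positive weights on the four terms of (4).

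**Corollary 4.2.** *There is a strictly proper loss, continuous in $x$, on the class of all $\mu\in\mathcal P$ with compact support.*

*Proof.* For each $\nu$, fix minimizing fields from part 2 and let $S(x;\nu)=\mathcal L_{\rm geo}(x)+\operatorname{dist}(x,M_\nu)^2$. The risk under $\mu$ is at least $-\mathcal I(\mu)$, with equality at $\nu=\mu$. Equality forces $M\subset M_\nu$, hence $M=M_\nu$ by connectedness. It then forces equal scores, so $\rho=\rho_\nu$. ∎

### 4.2 Why the likelihood cannot be repaired

Say that $S$ *extends the likelihood* if $S(x;\nu)=-\log\rho_\nu(x)$ for all $x\in M_\nu$. Off the manifold it is arbitrary, and it may depend on $\nu$ nonlocally. Both losses in (2) are examples.

For a compactly supported smooth normal field $b$ on $M$, let $\mu_t=(\mathrm{id}+tb)_\#\mu$. The regret of the model $\mu_t$ on data $\mu_a$ is
$$
\mathcal R(a,t)=E_{\mu_a}\big[S(\cdot\,;\mu_t)-S(\cdot\,;\mu_a)\big].
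$$
For a proper loss with finite risks, $\mathcal R\ge0$.

**Theorem 4.3.** *Let $S$ extend the likelihood and let $\mu\in\mathcal P$.*

1. *If $S(\cdot\,;\mu)$ is continuous near some point of $M$, there is a field $b$ with $\mu_1\in\mathcal P$ and $\mathcal R(1,0)<0$.*
2. *If $S(\cdot\,;\mu)$ is $C^2$ near that point, there is a field $b$ with $\partial_a^2\mathcal R(0,0)<0$. Hence propriety fails for data arbitrarily $C^\infty$-close to $\mu$. If $\mathcal R$ is also $C^2$ near the origin, then for every small $a\ne0$ the true model $t=a$ is not a local minimizer of $\mathcal R(a,\cdot)$.*

The cause is wrinkling. A fine wrinkle adds area, and therefore entropy, while barely moving any point. A smooth model then scores better on wrinkled data than the truth does. Part 2 shows that, for smooth losses, this happens even among data of bounded curvature. For (2) we can say more.

**Corollary 4.4.** *Fix any $\mu\in\mathcal P$ and any $\beta$. The truth is not stationary for $S_{\rm RF}$ unless $H\equiv0$. It is stationary for $S_{\rm FIF}$ along every family $\mu_t$, and it is a strict local maximum along one of them.*

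The proof shows that $-\nabla_xS_{\rm FIF}=w$ on the model manifold. The off-manifold correction of FIF therefore supplies exactly the mean curvature vector.

One might try to replace the likelihood by another criterion, such as Riemannian score matching or the quadratic score. These are all *intrinsic*: the value $E_\mu S(\cdot\,;\mu)$ does not change when $M$ is isometrically re-embedded and carries its density along.

**Theorem 4.5.** *Let $D\ge d(3d+11)/2$. Let $S$ be continuous in $x$, proper and intrinsic on the compactly supported members of $\mathcal P$. Then there is a constant $c$ such that $S\ge c$ everywhere and $S(x;\nu)=c$ for all $x\in M_\nu$. In particular, the risk cannot distinguish two densities on the data manifold.*

In this range of dimensions, a continuous strictly proper loss must therefore depend on how the manifold bends in $\mathbb R^D$. Ours does so through the Willmore term in $\mathcal I(\mu)$. Appendix B proves the three results.

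## 5 Guarantees for approximate minimizers

### 5.1 Samples and densities

Let $\varepsilon=E_\mu\mathcal L+\mathcal I(\mu)$ be the excess risk. By Theorem 4.1, it bounds the mean squared errors of the score, curvature, tangent spaces and reconstruction, with constant one. For the generative model we also need
$$
K=E_\mu k^2,\qquad k=1+\|g'(z)\|+\|f'(x)\|\big(\|g'(z)\|+\|g''(z)\|\big).
$$
This is a moment of the networks on the data. It places no constraint on them elsewhere.

**Theorem 5.1.** *Let $\mu\in\mathcal P$ and suppose that $0<\varepsilon\le1$ and $K<\infty$.*

1. *With a constant $C_d$ depending only on $d$,*
$$
\|f_\#\mu-\gamma\|_{\rm TV}\le\delta:=C_d\sqrt{K\varepsilon}\,\log\!\big(e+1/\sqrt{K\varepsilon}\big).
$$
*Hence $X\sim\mu$ and $Z\sim\gamma$ can be coupled so that $g(Z)=g(f(X))$ with probability at least $1-\delta$, while $E\|g(f(X))-X\|^2\le\varepsilon$.*
2. *Let $q(x)=\gamma(z)/\operatorname{vol}g'(z)$ be the change-of-variables density. For every compact $\Omega\subset M$ there is a constant $c$, depending only on $\mu$ and $\Omega$, and a set $\Omega_0\subset\Omega$ such that*
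$$
\mu(\Omega\setminus\Omega_0)\le c\varepsilon,\qquad \int_{\Omega_0}|q-\rho|\,d\mathrm{vol}_M\le2\delta+c\sqrt\varepsilon .
$$

Thus the change-of-variables formula is accurate, including its normalization, although the loss contains no determinant. Some factor like $K$ is to be expected, because score matching is insensitive to the weights of well-separated modes (Koehler et al., 2023). The proof is in Appendix C.

### 5.2 Finite samples

Given independent $X_1,\dots,X_n\sim\mu$, minimize $\frac1n\sum_i\mathcal L_{\rm geo}(X_i)$ over $s$ in a convex class $\mathcal S$ and over free values $\kappa_i\in\mathbb R$, $G_i\succeq0$. This is a convex program.

**Theorem 5.2.** *Let $M$ be compact and let $\alpha>1+d/2$ be an integer. Let $\mathcal S$ be a ball in $C_b^\alpha(\mathbb R^D;\mathbb R^D)$ large enough to contain the field $s$ of Lemma A.1. Any solution within $1/n$ of the optimal value satisfies*
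$$
\|\hat s-w\|_{L^2(\mu)}^2+\frac1n\sum_{i=1}^n\|\hat B_i-P(X_i)\|^2=O_P\big(n^{-2\alpha/(2\alpha+2+d)}\big).
$$

The exponent does not depend on $D$. It is the classical one for estimating the gradient of a density with $\alpha+1$ derivatives on a known $d$-dimensional domain (Stone, 1980). The proof is in Appendix D.

## 6 Conclusion

No continuous off-manifold correction turns the likelihood into a proper loss for a manifold and its density. A proper loss does exist once the mean curvature is treated as the normal component of the score. It works with free-form networks and a constant number of differentiation passes.

Our results concern the objective. We have run no experiments and prove nothing about gradient descent, either for our loss or for the stop-gradient updates of FIF. Finite networks may avoid the wrinkles of Theorem 4.3, so there is no conflict with the practical success of FIF. Exact generation with a Gaussian latent space requires $M\cong\mathbb R^d$. Extending the flow part to several charts, and controlling the variance of the estimator for large $D$, remain open.

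## Appendix A: Minimizers of the loss

Let $\pi$ be the normal projection onto $M$ from a tubular neighborhood, so that $\pi'=P$ on $M$. Since $M$ is closed, a cutoff turns any smooth map on this neighborhood into a smooth map on $\mathbb R^D$ that is unchanged near $M$.

**Lemma A.1.** *There are smooth fields $s$, $\kappa$ and $G\succeq0$ with $s=w$, $B=P$ and $P^\perp G=0$ on $M$. The field $G$ has a smooth square root. If $M$ is compact, the fields can be taken compactly supported.*

*Proof.* On $M$, let $W=(w\circ\pi)'$, so that $W=WP$. Put
$$
\kappa=2+\|W\|^2,\qquad G=\operatorname{sym}(PWP)+(\kappa-1)P .
$$
Since $\kappa-1>\|W\|$, the matrix $G$ is positive definite on the tangent space. It vanishes on the normal space. Its square root $(G+P^\perp)^{1/2}-P^\perp$ is therefore smooth. Extend $w,W,\kappa,G$ by composing with $\pi$, and define
$$
s(x)=w-(W^\top+\kappa I)(x-\pi(x)).
$$
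On $M$ we have $s=w$ and
$$
s'=W-(W^\top+\kappa I)P^\perp=PWP+\big[P^\perp W-(P^\perp W)^\top\big]-\kappa P^\perp .
$$
The bracket is antisymmetric, so $B=\operatorname{sym}(PWP)+\kappa P-G=P$. Finally, cut off $s$, $\kappa$ and $G^{1/2}$. ∎

*Proof of Theorem 4.1.* **Part 1.** Take smooth compactly supported cutoffs $0\le\chi_R\uparrow1$ with $\|\nabla\chi_R\|\le C/R$. Apply (1) to $\chi_R^2s$ and use (5):
$$
E[\chi_R^2\mathcal L]=a_R-E[\chi_R^2\|w\|^2]-4E[\chi_R\nabla\chi_R\cdot Ps],\qquad a_R=E[\chi_R^2\Delta^2].
$$
Since $\|s\|\le\Delta+\|w\|$, the last term is at most $(4C/R)\big(\sqrt{a_R}+\sqrt{\mathcal I(\mu)}\big)$ in absolute value. Also $a_R\uparrow E\Delta^2$. The right side therefore tends to $E\Delta^2-\mathcal I(\mu)$, whether this is finite or not. The left side tends to $E\mathcal L$ by monotone convergence of its positive and negative parts. The same argument applies without $\mathcal L_{\rm flow}$.

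**Part 2.** Combine part 1 with Lemma A.1. By continuity, identities that hold $\mu$-almost everywhere hold on all of $M$.

**Part 3.** Suppose first that $g$ is a diffeomorphism onto $M$, and that $f=g^{-1}$, $f'=J^\dagger$ and $s=w$ on $M$. Jacobi's formula gives $\tau=\nabla_z\log\operatorname{vol}g'$. Since $J^\top H=0$,
$$
z+\tau+J^\top s=\nabla_z\log\frac{\rho(g(z))\operatorname{vol}g'(z)}{\gamma(z)} . \tag{6}
$$
The numerator and denominator are both probability densities. So (6) vanishes identically if and only if $g_\#\gamma=\mu$. Any pair described in part 3, together with the fields of Lemma A.1, therefore has $\Delta=0$ on $M$.

Such a pair exists. Any two smooth positive probability densities on $\mathbb R^d$ are related by a diffeomorphism (Greene & Shiohama, 1979). Composing a suitable one with a parametrization of $M$ gives $g$. Take $f=g^{-1}\circ\pi$ near $M$. Thus the minimum is $-\mathcal I(\mu)$.

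Conversely, any minimizer has $\Delta=0$ on $M$. Then $g\circ f=\mathrm{id}$ on $M$, so $f|_M$ is an injective immersion between $d$-manifolds and has open image. The image is also closed. Indeed, if $x_j\in M$ and $f(x_j)\to z$, then $x_j=g(f(x_j))\to g(z)$, so $g(z)\in M$ and $z=f(g(z))$. Hence $f|_M$ is a diffeomorphism onto $\mathbb R^d$ with inverse $g$, and $P=JJ^\dagger$. From $Jf'=B=P$ and $f'J=I$ we obtain
$$
f'=f'Jf'=f'JJ^\dagger=J^\dagger .
$$
Now (6) gives $g_\#\gamma=\mu$. ∎

## Appendix B: Impossibility results

*Proof of Theorem 4.3.* Work in a relatively compact coordinate patch near the given point, with a smooth unit normal field $n$. Let $b=\varphi n$, where $\varphi$ is smooth and compactly supported in the patch. If $a\varphi$ is uniformly small, the image of $\mathrm{id}+ab$ is a normal graph over $M$, so $\mu_a\in\mathcal P$.

Since $n$ is orthogonal to $T_xM$ and to its own derivatives, the induced metric in an orthonormal tangent frame $(e_i)$ is
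$$
\delta_{il}+a\varphi\,(e_i\cdot\partial_ln+e_l\cdot\partial_in)+a^2\big(\partial_i\varphi\,\partial_l\varphi+\varphi^2\,\partial_in\cdot\partial_ln\big). \tag{7}
$$
Let $j_a$ be the square root of its determinant. The density of $\mu_a$ at $x+ab(x)$ is $\rho(x)/j_a(x)$. Since $S$ extends the likelihood,
$$
\mathcal R(a,0)=E_\mu\big[S(x+ab(x);\mu)-S(x;\mu)\big]-E_\mu\log j_a . \tag{8}
$$
Take $\varphi=m^{-1}\chi\sin(my)$, where $\chi$ is a fixed nonzero bump function and $y$ is a coordinate. Then $\nabla_M\varphi=\chi\cos(my)\nabla_My+O(1/m)$.

For part 1, set $a=1$ and let $m\to\infty$. The first term of (8) tends to zero by continuity. By (7),
$$
\log j_1=\tfrac12\log\big(1+\chi^2\cos^2(my)\|\nabla_My\|^2\big)+O(1/m).
$$
On bounded ranges of $u\ge0$ we have $\log(1+u)\ge cu$, and $\cos^2(my)$ converges weakly to $1/2$. Hence $\liminf E_\mu\log j_1>0$, and $\mathcal R(1,0)<0$ for large $m$.

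For part 2, differentiate (8) twice using (7):
$$
\partial_a^2\mathcal R(0,0)=-E_\mu\|\nabla_M\varphi\|^2+E_\mu[c_0\varphi^2].
$$
Here $c_0$ is a bounded function that does not depend on $\varphi$. The right side is negative for some large $m$, which we now fix. Since $\mathcal R(0,0)=0$, we get $\mathcal R(a,0)<0$ for all small $a$ of at least one sign.

Now let $\mathcal R$ be $C^2$. Suppose that $t=a$ is a local minimizer for a sequence of nonzero $a\to0$. Along this sequence, $\mathcal R_t(a,a)=0$ and $\mathcal R_{tt}(a,a)\ge0$. At the origin, it follows that $\mathcal R_{at}+\mathcal R_{tt}=0$ and $\mathcal R_{tt}\ge0$. Differentiating $\mathcal R(a,a)=0$ twice gives $\mathcal R_{aa}+2\mathcal R_{at}+\mathcal R_{tt}=0$. Thus $\mathcal R_{aa}=\mathcal R_{tt}\ge0$ at the origin, a contradiction. ∎

*Proof of Corollary 4.4.* For both losses, $\mathcal R$ is smooth near the origin, because the deformation is compactly supported and stays in a tubular neighborhood. Let $b_t=b\circ(\mathrm{id}+tb)^{-1}$, and let $w_t$ be the field $w$ of $\mu_t$. Differentiate the analogue of (8) based at $\mu_t$ and apply (1):
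$$
-\mathcal R_t(t,t)=\mathcal R_a(t,t)=E_{\mu_t}\big[(\nabla_xS(\cdot\,;\mu_t)+w_t)\cdot b_t\big].
$$
On the model manifold, (2) gives $\nabla_xS_{\rm RF}=H-w$ and $\nabla_xS_{\rm FIF}=-w$.

For $S_{\rm RF}$ this yields $\mathcal R_t(0,0)=-E_\mu[H\cdot b]$, which is nonzero for some $b$ unless $H\equiv0$. For $S_{\rm FIF}$, both first derivatives of $\mathcal R$ vanish along the diagonal. Differentiating these two identities gives $\mathcal R_{tt}(0,0)=\mathcal R_{aa}(0,0)$. This is negative for the field of Theorem 4.3(2). ∎

*Proof of Theorem 4.5.* Every compact smooth Riemannian $d$-manifold has a smooth isometric embedding into any ball of $\mathbb R^{d(3d+11)/2}$ (Nash, 1956). Fix $\mu$, $\nu$ and $x_0\in\mathbb R^D$. Let $F_m$ embed $M$ isometrically within distance $1/m$ of $x_0$. Since $S$ is intrinsic and proper,
$$
E_\mu S(\cdot\,;\mu)=E_{F_{m\#}\mu}S(\cdot\,;F_{m\#}\mu)\le E_{F_{m\#}\mu}S(\cdot\,;\nu)\longrightarrow S(x_0;\nu).
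$$
Thus $c=\inf_{x_0,\nu}S(x_0;\nu)$ is finite, and $E_\mu S(\cdot\,;\mu)\le c$ for every $\mu$. As $S\ge c$, continuity gives $S(\cdot\,;\mu)=c$ on $M$. ∎

## Appendix C: Samples and densities

We first adapt the argument for the strong constancy lemma of Allard (1986) to the Gaussian measure.

**Lemma C.1.** *Let $Z$ be an integrable random vector in $\mathbb R^d$. Let $\Xi$ be a random matrix and $\omega$ a random vector with $E(\|\Xi\|+\|\omega\|)\le\eta$, where $\eta>0$. Suppose that*
$$
E[\operatorname{div}h(Z)-Z\cdot h(Z)]=E[\operatorname{tr}(h'(Z)\Xi)+h(Z)\cdot\omega] \tag{9}
$$
*for all $h\in C_b^1(\mathbb R^d;\mathbb R^d)$. Then $\|\operatorname{law}(Z)-\gamma\|_{\rm TV}\le C_d\,\eta\log(e+1/\eta)$.*

*Proof.* We may assume $\eta\le1$. Write $\lambda=\operatorname{law}(Z)-\gamma$ and $\ell=\log(e+1/\eta)$. Constants depend only on $d$.

*Step 1: Lipschitz test functions.* Let $\phi$ be 1-Lipschitz and let $U_t$ be the Ornstein–Uhlenbeck semigroup. The field $h=-\int_0^\infty\nabla U_t\phi\,dt$ solves Stein's equation $\operatorname{div}h-z\cdot h=\phi-\int\phi\,d\gamma$. Mehler's formula gives
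$$
\|\nabla U_t\phi\|\le e^{-t},\qquad \|\nabla^2U_t\phi\|\le\sqrt d\,e^{-2t}(1-e^{-2t})^{-1/2}.
$$
So $\|h\|\le1$ and $\|h'\|\le\sqrt d$, and (9) yields
$$
\Big|\int\phi\,d\lambda\Big|\le\sqrt d\,\eta . \tag{10}
$$
Choose $R=C\sqrt\ell\ge1$ so that $\int(\|z\|-R)_+\,d\gamma\le\eta$ and $N(0,2I)$ has mass at most $\eta$ outside the ball of radius $R$. Applying (10) to $(\|z\|-R)_+$ gives
$$
\|z\lambda\|_{\rm TV}\le R\|\lambda\|_{\rm TV}+C\eta .
$$

*Step 2: decomposition.* The left side of (9) vanishes when $Z\sim\gamma$. In the sense of distributions, (9) therefore says
$$
\nabla\lambda=\operatorname{div}\bar\Xi-\bar\omega-z\lambda,
$$
for matrix- and vector-valued measures $\bar\Xi,\bar\omega$ of mass at most $\eta$. For $\sigma>0$, let $T=(I-\sigma^2\sum_i\partial_i^2)^{-1}$. Then $\lambda=u+v$, where
$$
u=T\lambda+\sigma^2\operatorname{div}T(\bar\omega+z\lambda),\qquad v=-\sigma^2T\operatorname{div}\operatorname{div}\bar\Xi .
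$$
The gradient of the convolution kernel of $T$ has $L^1$ norm $C/\sigma$. So $T$ maps functions bounded by one to $(C/\sigma)$-Lipschitz functions, and (10) gives $\|T\lambda\|_1\le C\eta/\sigma$. Therefore
$$
\|u\|_1\le C\big(\eta/\sigma+\sigma\eta+\sigma R\|\lambda\|_{\rm TV}\big).
$$

*Step 3: positivity.* Let a subscript $t\in(0,1]$ denote convolution with $N(0,tI)$. The symbols $\sigma^2\xi_i\xi_j/(1+\sigma^2\|\xi\|^2)$ satisfy the Mikhlin conditions uniformly in $\sigma$. The corresponding operators are thus uniformly of weak type $(1,1)$ (Hörmander, 1960). Hence the set $\{|v_t|>y\}$ has Lebesgue measure at most $C\eta/y$.

Since $\lambda_t\ge-\gamma_t$, the negative part satisfies $(\lambda_t)_-\le|u_t|+\min(|v_t|,\gamma_t)$. Splitting at radius $R$ and using $\gamma_t\le1$,
$$
\int\min(|v_t|,\gamma_t)\le\eta+\int_0^1\min(CR^d,\,C\eta/y)\,dy\le C\eta\ell .
$$
As $\int\lambda_t=0$, we have $\|\lambda_t\|_1=2\int(\lambda_t)_-$. Letting $t\to0$, lower semicontinuity of total variation gives
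$$
\|\lambda\|_{\rm TV}\le C\big(\eta/\sigma+\sigma\eta+\sigma R\|\lambda\|_{\rm TV}+\eta\ell\big).
$$
Choose $\sigma=1/(2CR)$ and absorb the third term into the left side. ∎

*Proof of Theorem 5.1(1).* By Theorem 4.1, $E\Delta^2=\varepsilon$. Put $A=f'J-I$ and $v=z+\tau+J^\top s$. The identity
$$
f'P^\perp=-Af'+f'(Jf'-B)+f'(B-P)
$$
gives $\|f'P^\perp\|\le\sqrt3\,\|f'\|\Delta$.

For $h\in C_b^1$, let $\xi(x)=g'(f(x))\,h(f(x))$. The chain rule gives
$$
\operatorname{div}_\mu\xi=\operatorname{tr}(h'f'PJ)+\sum_ah_a\operatorname{tr}(f'P\,\partial_ag')+h\cdot J^\top w .
$$
Both $\xi$ and $\operatorname{div}_\mu\xi$ are integrable, because $k,w\in L^2(\mu)$. So is $z=v-\tau-J^\top s$. By (1), equation (9) holds for $Z=f(X)$ with
$$
\Xi=-A+f'P^\perp J,\qquad \omega=-v+J^\top(s-w)+\big(\operatorname{tr}(f'P^\perp\partial_ag')\big)_a .
$$
These satisfy
$$
\|\Xi\|+\|\omega\|\le\|A\|+\|v\|+\|J\|\,\|s-w\|+\|f'P^\perp\|\big(\|J\|+\|g''\|\big)\le\sqrt3\,k\Delta .
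$$
By Cauchy–Schwarz, Lemma C.1 applies with $\eta=\sqrt{3K\varepsilon}$. A maximal coupling of $f(X)$ with $\gamma$ gives the last assertion. ∎

*Proof of Theorem 5.1(2).* Constants $c$ depend only on $\mu$ and $\Omega$. Let $r=g\circ f-\mathrm{id}$ and $\theta=\|Jf'-P\|\le\sqrt2\Delta$. On $M$ we have $r'P=(Jf'-P)P$, so
$$
E_\mu\big(\|r\|^2+\|r'P\|^2\big)\le3\varepsilon .
$$

*Step 1: injectivity on a large set.* Let $\Omega'$ be the compact set of points of $M$ within Euclidean distance 2 of $\Omega$. There is a function $m\ge0$ with $\int_{\Omega'}m^2\,d\mu\le c\varepsilon$ and
$$
\|r(x)-r(y)\|\le(m(x)+m(y))\,\|x-y\|\qquad(x,y\in\Omega'). \tag{11}
$$
To construct it, cover $\Omega'$ by finitely many relatively compact coordinate balls. In each ball, (11) holds with $m$ a constant multiple of the local maximal function of $\|r'P\|$, and the maximal operator is bounded on $L^2$ (see Hajłasz, 1996). Pairs that lie in no common ball are a fixed distance apart. They are handled by adding $c\|r\|$ to $m$.

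Let
$$
\Gamma=\{x\in\Omega':m(x)<\tfrac12,\ \Delta(x)\le\tfrac1{3d}\},\qquad\Omega_0=\Gamma\cap\Omega .
$$
Markov's inequality gives $\mu(\Omega'\setminus\Gamma)\le c\varepsilon$.

Suppose that $x\in\Omega_0$, $y\in M$, $y\ne x$ and $f(x)=f(y)$. Then $x-y=r(y)-r(x)$, so (11) rules out $y\in\Gamma$. Since $\|r(x)\|\le1$, either $\|r(y)\|>1$ or $y\in\Omega'\setminus\Gamma$. Points of these two kinds have total $\mu$-measure at most $c\varepsilon$. Hence $f$ is injective on $\Omega_0$, and on $f(\Omega_0)$ the measures $f_\#\mu$ and $f_\#(\mu|_{\Omega_0})$ differ by mass at most $c\varepsilon$.

*Step 2: comparing densities.* Let $Q\in\mathbb R^{D\times d}$ have orthonormal columns spanning $T_xM$, and let $j=|\det(f'Q)|$. The area formula, Step 1 and part 1 give
$$
\int_{\Omega_0}|\gamma(f)\,j-\rho|\,d\mathrm{vol}_M\le\delta+c\varepsilon .
$$
Put $p=j\operatorname{vol}J=\operatorname{vol}(Jf'Q)$. On $\Omega_0$, the singular values of $Jf'Q=Q+(Jf'-P)Q$ lie within $\theta\le1/(2d)$ of one. So $p\ge1/2$ and $|p-1|\le2d\theta$. In particular, $q=\gamma(f)j/p$ is well defined there, and
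$$
|q-\rho|\le2\,|\gamma(f)\,j-\rho|+4d\theta\rho .
$$
Integrate over $\Omega_0$ and use $E_\mu\theta\le\sqrt{2\varepsilon}$. ∎

## Appendix D: Finite-sample rate

*Proof of Theorem 5.2.* Constants may depend on $\mu$, $D$, $\alpha$ and $\mathcal S$. Write $E_n$ for the sample mean, and put
$$
u=(\hat s-w)|_M,\qquad T=E_\mu\|u\|^2+E_n\|\hat B-P\|^2 .
$$
Compare the solution with the fields of Lemma A.1, using (5) at each sample point:
$$
E_n\|u\|^2+E_n\|\hat B-P\|^2\le-2E_n\operatorname{div}_\mu u+1/n . \tag{12}
$$
The right side is the same as for score matching on a known manifold.

Let $(e_j)$ be an orthonormal basis of $L^2(\mathrm{vol}_M;\mathbb R^D)$ consisting of eigenfunctions of the Laplacian, with eigenvalues $\lambda_j\ge0$. Set $\sigma=n^{-1/(2\alpha+2+d)}$ and $a_j=1+(\sigma^2\lambda_j)^\alpha$. The norm $\|v\|_\sigma^2=\sum_ja_j\langle v,e_j\rangle^2$ defines the Sobolev space $H^\alpha(M)\subset C^1(M)$. Since $\mathcal S$ is bounded in $C^\alpha$,
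$$
\|u\|_\sigma^2\le C(T+\sigma^{2\alpha}).
$$
The pointwise Weyl bound states that $\sum_{\lambda_j\le\lambda}\|e_j(x)\|^2\le C(1+\lambda)^{d/2}$ (Hörmander, 1968). Summing dyadically and using $\alpha>1+d/2$ gives
$$
\sum_j\frac{1+\lambda_j}{a_j}\le C\sigma^{-d-2},\qquad \sup_x\sum_j\frac{\|e_j(x)\|^2}{a_j}\le C\sigma^{-d}.
$$
Define
$$
A_n=\sup_{\|v\|_\sigma\le1}|E_n\operatorname{div}_\mu v|,\qquad Q_n=\sup_{\|v\|_\sigma\le1}\big|(E_n-E_\mu)\|v\|^2\big| .
$$
By (1), each $\operatorname{div}_\mu e_j$ has mean zero. Its second moment is at most $C(1+\lambda_j)$. Hence
$$
EA_n^2=\sum_j\frac{E_\mu(\operatorname{div}_\mu e_j)^2}{na_j}\le\frac{C}{n\sigma^{d+2}}=C\sigma^{2\alpha}.
$$
Bounding an operator norm by a Hilbert–Schmidt norm gives
$$
EQ_n^2\le\frac1n\sum_{j,l}\frac{E_\mu(e_j\cdot e_l)^2}{a_ja_l}\le\frac{C}{n\sigma^{2d}}\longrightarrow0 .
$$
Inequality (12) now implies
$$
T\le CQ_n(T+\sigma^{2\alpha})+CA_n\sqrt{T+\sigma^{2\alpha}}+1/n .
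$$
With probability tending to one, $CQ_n\le1/2$. On that event, $T\le C(A_n^2+\sigma^{2\alpha})$, since $1/n\le\sigma^{2\alpha}$. Thus $T=O_P(\sigma^{2\alpha})$. ∎

## Appendix E: Implementation details

**The matrix field.** Write $G(x)=E_\zeta[u(x,\zeta)u(x,\zeta)^\top]$, where $u$ is an unconstrained network with an extra input $\zeta\sim N(0,I_D)$. Then $G\succeq0$ automatically and $\operatorname{tr}G=E\|u\|^2$. The field of Lemma A.1 corresponds to the smooth map $u=G^{1/2}\zeta$.

**Matrix norms.** For an independent probe $v\sim N(0,I_D)$, the vector
$$
\tfrac12(s'v+s'^\top v)+\kappa v-u\,(u\cdot v)
$$
has conditional mean $Bv$ given $v$. Let $b_1,b_2$ be two such vectors with the same $v$ and independent $\zeta$. Then
$$
\|B\|^2=E[b_1\cdot b_2],\qquad\|Jf'-B\|^2=E[(Jf'v-b_1)\cdot(Jf'v-b_2)].
$$
For $\epsilon\sim N(0,I_d)$, we also have $\|f'J-I\|^2=E\|f'J\epsilon-\epsilon\|^2$.

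**The score term.** The gradient in $z$ of $\epsilon^\top f'(x)g'(z)\epsilon$, with $x$ held fixed, has mean $\tau$. Two independent copies $\hat\tau_1,\hat\tau_2$ give
$$
\|z+\tau+J^\top s\|^2=E[(z+\hat\tau_1+J^\top s)\cdot(z+\hat\tau_2+J^\top s)].
$$

Together these estimate $\mathcal L$ without bias for arbitrary networks, whether or not $f$ and $g$ are approximately inverse. The number of network evaluations and automatic differentiation passes does not depend on $d$ or $D$.
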